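# k-Link Shortest Paths in Weighted Subdivisions of Fixed Dimension: A Strongly Polynomial Scheme with (1+γ)k Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek paths with few links and small weighted length between two vertices of a weighted simplicial subdivision with $n$ faces in $\mathbb R^d$, for fixed $d$. Given $\varepsilon,\gamma\in(0,1]$, we compute a path with at most $(1+\gamma)k$ links whose weighted length is within a factor $1+\varepsilon$ of the optimum for $k$ links. The algorithm takes $(nk/\varepsilon)^{O(1/\gamma)}$ operations on a real RAM with root extraction, whatever the weights and the geometry. For fixed $\gamma$ and rational input, it also takes polynomial time on a Turing machine. The best published guarantee we know of is $2k-1$ links, in the plane only.

We also show that no strongly polynomial algorithm can avoid the extra links, unless Subset Sum is solvable in polynomial time on a real RAM. This holds in the plane, with two weights, even if $k+k^{1-\delta}$ links (for fixed $\delta>0$) and a doubly exponential approximation factor are allowed. If the Exponential Time Hypothesis holds for the real RAM, the order $1/\gamma$ of our exponent is optimal.

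## 1 Introduction

In a weighted subdivision, every face charges its own price per unit of distance traveled. The *$k$-link shortest path problem* asks for a cheapest polygonal path between two points among those with at most $k$ segments (links). Daescu, Mitchell, Ntafos, Palmer and Yap [7] gave the first approximation guarantees for it. Their applications, such as medical interventions and air traffic routing, are ones in which turns are costly.

Their algorithms exceed the link budget by a constant factor. The running times depend on geometric parameters of the subdivision. The algorithms are also planar, although the applications are naturally three-dimensional. In this paper we ask how closely the link budget can be respected, in any fixed dimension, by a *strongly polynomial* algorithm. By this we mean one whose number of operations is polynomial in $n$, $k$ and $1/\varepsilon$, and independent of the coordinates and weights.

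**Related Work.** The two algorithms of [7] approximate the weighted length within $1+\varepsilon$, using $5k-2$ and $14k$ links. The same authors later reduced this to $2k-1$ links [8]. We know of no published guarantee of this kind for $d\ge3$. Vigneron [16] gave an approximation scheme for a single optimal ray in fixed dimension. Weighted shortest paths without a link bound are approximated in [11] for the plane and in [1] for three dimensions, in time that depends on numerical parameters of the input.

Without weights, shortest $k$-link paths can be approximated in simple polygons [12], and minimum-link paths among planar obstacles can be found in polynomial time [13]. Kostitsyna, Löffler, Polishchuk and Staals [9] proved that the minimum-link problem in three dimensions is NP-hard but has an approximation scheme. Thus, for $d\ge3$, it is NP-hard even to decide whether a $k$-link path exists.

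We use several earlier ideas.

- Joining optimal pieces by short connecting links comes from [7], and working with $O(1/\gamma)$ links at a time comes from [9].
- Rounding each term of the cost by its level sets comes from [16].
- Section 2 uses Lipschitz graphs and the distance to a lower-dimensional set, in the spirit of [10, 14].
- Encoding subset sums in the positions of turns appears in [9] and goes back to the path encoding of [6]. We encode them in the *logarithms* of the positions.

**Our Results.** (1) We give a polynomial-time algorithm, in fixed dimension, for finding a sequence of points in semialgebraic sets with approximately prescribed differences. The tolerances may differ by arbitrarily many orders of magnitude (Theorem 1). (2) For fixed $d$, we compute a path with at most $(1+\gamma)k$ links and weighted length within $1+\varepsilon$ of the $k$-link optimum, in $(nk/\varepsilon)^{O(1/\gamma)}$ operations. Zero weights, obstacles and degenerate positions are allowed (Theorem 2). (3) We show that, already in the plane, a strongly polynomial approximation algorithm using $k+k^{1-\delta}$ links would solve Subset Sum in polynomial time on the real RAM. An exponent $o(1/\gamma)$ would solve 3-SAT in subexponential time on that machine (Theorem 3).

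The instances in (3) are built with few arithmetic operations, but their coordinates have exponentially many bits. So (3) does not exclude planar algorithms whose running time is polynomial in the bit length.

**Preliminaries.** Constants in $O(\cdot)$, and degrees of polynomial bounds, may depend on $d$.

The subdivision $R$ is a simplicial complex in $\mathbb R^d$ with $n$ faces, counting all dimensions. Each face $f$ has a weight $w_f\in[0,\infty)$, no larger than the weight of any face containing it. Points in the relative interior $f^\circ$ have weight $w_f$. Paths must stay in the union of the faces, so obstacles are simply left out of $R$. The weighted length $\|p\|$ of a path $p$ is the integral of the weight with respect to Euclidean arc length. We give all vertices weight 0, which changes no weighted length.

The source $s$ and target $t$ are distinct vertices. Let $\mathrm{OPT}_k$ be the infimum of $\|p\|$ over $s$–$t$ paths with at most $k$ links. The weight is lower semicontinuous, so by Fatou's lemma and compactness, $\mathrm{OPT}_k$ is attained when it is finite.

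For a vector $x$, $|x|$ denotes the **maximum norm**, and $B(x,r)$ is the closed cube of radius $r$ about $x$. To *round* a vector to $\rho\mathbb Z^d$ is to round each coordinate toward zero.

Our real RAM has the four arithmetic operations and comparisons, but no floor function. It can also extract the real roots of a polynomial, at a cost polynomial in the degree. We need only degrees bounded in terms of $d$ and $\gamma$.

The *size* of a semialgebraic description is the length of its formula plus the largest degree in it. We use the following standard facts.

**(F1)** [3] With a bounded number of variables, three tasks take polynomial time: quantifier elimination, finding a point in a set, and computing a cylindrical algebraic decomposition (CAD) adapted to given sets. The CAD may use any prescribed order of the coordinates, and comes with formulas for its cells.

**(F2)** [3] Given $N$ polynomials of degree at most $\Delta\ge2$ in $b+O(1)$ variables, one can list their realizable sign vectors, with a point for each, in $(N\Delta)^{O(b)}$ time. The same bound holds for eliminating $b$ existentially quantified variables from a union of sign conditions.

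In both facts, the output degrees are bounded in terms of the input degrees and the number of variables. For rational input and a fixed number of variables, the bit complexity is polynomial.

**(F3)** [4] Let $X$ be semialgebraic of dimension at most $e$. Its closure $\overline X$ has dimension at most $e$, and its *frontier* $\overline X\setminus X$ has dimension less than $e$. Outside a subset of dimension less than $e$, the set $X$ is locally a $C^1$ manifold of dimension $e$.

## 2 Finding Approximate Chains

We will cut a path into pieces, optimize the pieces separately, and reconnect them. With a length budget $U$, a mismatch in a face of weight $w$ is affordable if it is much smaller than $U/w$. These tolerances can differ enormously, so a grid that is fine enough for all of them is too large. This section solves the resulting matching problem without such a grid.

A *chain system* is a directed acyclic multigraph with designated start nodes and end nodes, and the following data.

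- Each node $a$ has a semialgebraic set $S_a\subseteq\mathbb R^d$. The sets of start and end nodes are finite.
- Each arc $\alpha$ has a *shift* $v_\alpha\in\mathbb R^d$ and a *tolerance* $r_\alpha\ge0$.
- There are integers $K,M\ge1$ such that every directed path has at most $K$ arcs, and $|v_\alpha|\le Mr_\alpha$ for every arc.

The *dimension* of the system is the largest dimension of a set $S_a$. We call directed paths in the graph *routes*, and allow a route to have no arcs. A step from $x$ to $y$ along $\alpha$ has *error* $|y-x-v_\alpha|$.

A *$\lambda$-chain* is a route from a start node to an end node, together with a point of $S_a$ for each node $a$ on it, such that the step along each arc $\alpha$ has error at most $\lambda r_\alpha$.

Our plan is to lower the dimension one unit at a time. Away from a certain lower-dimensional set, whether a short step is possible does not depend on the exact position. Runs of short steps can therefore be found by graph search.

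**Sheets.** Fix $e$ with $1\le e\le d$. A *sheet* is a semialgebraic set that projects bijectively onto an open subset of a coordinate $e$-plane, in such a way that the inverse map, called the *lift*, is locally $2d$-Lipschitz.

**Lemma 1.** *A semialgebraic set $S$ of dimension at most $e$ can be written, in polynomial time, as a union of sheets and one set of dimension less than $e$.*

*Proof.* For a set $I$ of $e$ coordinates, let $\pi_I$ be the projection onto them. Let $S^I$ consist of the points of $S$ having a neighborhood in which all $y,y'\in S$ satisfy
$$|y-y'|\le 2d\,|\pi_I(y)-\pi_I(y')|.$$
This is a first-order condition in boundedly many variables, so (F1) computes $S^I$.

Suppose that $S$ is a $C^1$ manifold of dimension $e$ near a point. Choose $I$ to maximize the absolute value of the corresponding $e\times e$ minor of a tangent basis. By Cramer's rule, $S$ is locally a graph over the $I$-plane whose partial derivatives have absolute value at most 1 at the point, and hence at most 2 nearby. The point therefore lies in $S^I$. By (F3), the set $S\setminus\bigcup_I S^I$ has dimension less than $e$.

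The fibers of $\pi_I$ on $S^I$ are discrete. So in a CAD adapted to $S^I$, with the coordinates of $I$ first, every cell in $S^I$ is the graph of a continuous map over a cell of the $I$-plane. The $e$-dimensional cells lie over open cells, and are sheets by continuity and the definition of $S^I$. All other cells go into the lower-dimensional set. ∎

Consider a system of dimension at most $e$. Split every node according to Lemma 1, letting the copies inherit its arcs and its start or end status. Now each $S_a$ is a sheet or has dimension less than $e$.

For an arc $\alpha$ from $a$ to $b$, let
$$E_\alpha=\{x\in S_a:\ |y-x-v_\alpha|\le r_\alpha\text{ for some }y\in S_b\}.$$
Let $Z$ be the closure of the union of

- the sets $S_a$ of dimension less than $e$,
- the frontiers of the sheets, and
- the frontiers of $E_\alpha$ and $S_a\setminus E_\alpha$, for every arc $\alpha$, where $a$ is its tail.

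By (F3), $\dim Z<e$. The set $Z$ contains all points of start and end nodes, so we may assume it is nonempty. Let $D(x)$ be the distance from $x$ to $Z$, and put
$$C=4d+2,\qquad T=CK(M+3).$$

**Lemma 2.** *Let $D(x)>0$, and let $\alpha$ have tail $a$. If $E_\alpha$ meets $B(x,D(x)/C)$, then it contains $S_a\cap B(x,D(x)/C)$.*

*Proof.* Write $D=D(x)$, and let $y\in E_\alpha$ and $y'\in S_a$ lie in the cube. Since $y\notin Z$, the set $S_a$ is a sheet.

Follow the segment from the projection of $y$ to that of $y'$, and lift it for as long as it stays in the open base of the sheet. The segment has length at most $2D/C$. The lift therefore stays in $B(x,(4d+1)D/C)$, which misses $Z$. If the segment left the base, its lift would converge to a frontier point of $S_a$ in this cube, which is impossible.

Hence the lift is a curve in $S_a\setminus Z$ from $y$ to $y'$. If $y'\notin E_\alpha$, the curve has a point in the closures of both $E_\alpha$ and $S_a\setminus E_\alpha$. That point is in the frontier of one of them, and so in $Z$, a contradiction. ∎

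**Runs of short steps.** For $\rho\ge0$, call an arc $\alpha$ *usable at $(x,\rho)$* if
$$Tr_\alpha<D(x),\qquad r_\alpha\le3\rho,\qquad E_\alpha\cap B(x,D(x)/C)\ne\emptyset.$$
The *rounded shift* of a route of usable arcs is the sum of their shifts, each rounded to $\rho\mathbb Z^d$. Since $|v_\alpha|\le3M\rho$, the rounding takes $O(M)$ comparisons per arc, and the sum has norm at most $3T\rho$.

**Lemma 3.** *Let $x\in S_a$, and consider a route from $a$ whose arcs are usable at $(x,\rho)$, with rounded shift $g$. Follow the route from $x$, choosing at each arc $\alpha$ any point of the next set with error at most $3r_\alpha$. Then a choice with error at most $r_\alpha$ is always available, and the last point $y$ satisfies $|y-x-g|\le10K\rho$.*

*Proof.* Each step moves by at most $(M+3)r_\alpha<D(x)/(CK)$. All points thus stay in $B(x,D(x)/C)$. By Lemma 2, each lies in the set $E_\alpha$ of the next arc. Finally, each step differs from its rounded shift by at most $3r_\alpha+\rho\le10\rho$. ∎

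**The reduced system.** Add a dummy arc entering each start node and a dummy arc leaving each end node, all with tolerance 0. Dummy arcs serve only as labels.

The new system has a node $(\alpha,\beta,u,g)$ for every arc $\alpha$ with a head $a$, every arc $\beta$ with a tail $b$, and all
$$u,g\in\rho\mathbb Z^d\cap B(0,3T\rho),\qquad\text{where }\rho=\min\{r_\alpha,r_\beta\}.$$
Its set consists of the points $z\in Z$ for which there is an $x\in S_a$ such that

1. $|x-z-u|\le\rho$, and
2. some route from $a$ to $b$ consists of arcs usable at $(x,\rho)$ and has rounded shift $g$.

Nodes with empty sets are deleted. A node is a start node if $\alpha$ is a dummy, and an end node if $\beta$ is a dummy.

For each non-dummy arc $\beta$, we join every node $(\alpha,\beta,u,g)$ to every node $(\beta,\beta',u',g')$ by an arc with
$$v'=v_\beta+u+g-u',\qquad r'=13Kr_\beta .$$

**Lemma 4.** *The reduced system is a chain system of dimension less than $e$, with parameters $K$ and $C(M+3)$. It can be built in time polynomial in $K$, $M$ and the size of the original system. Moreover:*

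*(a) if the original system has a 1-chain, so does the reduced system;*

*(b) for $\lambda\ge1$, a $\lambda$-chain of the reduced system can be converted in polynomial time into a $25K\lambda$-chain of the original system.*

*Proof.* All new sets lie in $Z$. By condition 2, a walk in the new graph expands to a walk in the old graph with at least as many arcs. So the new graph is acyclic and $K$ remains valid. Also,
$$|v'|\le(M+9T)r_\beta\le C(M+3)\,r'.$$
At a new start or end node we have $\rho=0$. Then $x=z\in Z$, no arc is usable, and $a=b$. The new set is therefore contained in the finite set of an old start or end node.

For each arc and each relevant $\rho$, the set of $x$ at which the arc is usable is first-order definable in boundedly many variables. Compute a CAD adapted to all these sets. On each cell the usable arcs are fixed. There, condition 2 is decided by a search over pairs of a node and a partial rounded shift, and there are $O(T^d)$ such shifts. Condition 2 thus defines a known union of cells. Eliminating $x$ gives the new set.

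Consider two adjacent new nodes, with points $z,z'$ and witnesses $x,x'$. Let $y$ be reached from $x$ as in Lemma 3. The values of $\rho$ at both nodes are at most $r_\beta$, so
$$\big|(z'-z-v')-(x'-y-v_\beta)\big|\le|x'-z'-u'|+|y-z-u-g|\le12Kr_\beta. \tag{1}$$

For (b), pick a witness and a route at every node of the chain, and follow the routes by Lemma 3. Their steps have error at most three times the tolerance. By (1), the step along each joining arc $\beta$ has error at most $13K\lambda r_\beta+12Kr_\beta\le25K\lambda r_\beta$.

For (a), divide the 1-chain into *runs*. A run begins at a point $x$, its *leader*, and continues as long as the next arc has tolerance less than $D(x)/T$. The first arc $\beta$ that fails this test is a *bridge*, and the point after it leads the next run.

A run stays in $B(x,D(x)/C)$, and its outgoing bridge satisfies $D(x)\le Tr_\beta$. The next leader $x'$ therefore satisfies
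$$D(x')\le D(x)+D(x)/C+(M+1)r_\beta\le3Tr_\beta .$$
The first leader lies in $Z$. So does the last leader, because its run ends in $Z$ and stays in $B(x,D(x)/C)$.

Use dummy arcs as the bridges before the first run and after the last. Then every leader satisfies $D(x)\le3T\rho$, where $\rho$ is the smaller tolerance of its two bridges $\alpha,\beta$. It follows that the arcs of its run are usable at $(x,\rho)$: their tolerances are below $D(x)/T\le3\rho$, and the points of the run supply the third condition.

Let $g$ be the rounded shift of the run, let $z\in Z$ be nearest to $x$, and let $u$ be $x-z$ rounded to $\rho\mathbb Z^d$. Then $z$ belongs to the set of $(\alpha,\beta,u,g)$. By (1), consecutive points $z$ have error at most $r_\beta+12Kr_\beta\le r'$. They form a 1-chain. ∎

**Theorem 1.** *Fix $d$. Given a chain system, one can either find a $(25K)^d$-chain or correctly report that there is no 1-chain, in time polynomial in $K$, $M$ and the size of the system. For rational input of bounded degree, the bit complexity is also polynomial.*

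*Proof.* Apply Lemma 4 for $e=d,\dots,1$. Each of these $d$ rounds increases the size polynomially. All sets are then finite, and a CAD lists their points. Graph search decides whether the last system has a 1-chain. Parts (a) and (b) of Lemma 4 give the two outcomes.

For the bit complexity, the only concern is that the points chosen in Lemma 3 might grow in complexity along a route. To prevent this, round the current point $y$ to $\tilde y\in r_\alpha\mathbb Z^d$, and choose the next point in $B(\tilde y+v_\alpha,2r_\alpha)$. Such a point exists and has error at most $3r_\alpha$. If $r_\alpha=0$, keep $y$. Every point is now obtained from rational data of polynomial length through $O(d)$ nested uses of (F1). This extra rounding is not needed on the real RAM. ∎

## 3 Approximating k-Link Shortest Paths in Fixed Dimension

We first work with a given budget $U>0$, and later optimize over $U$. Assume that $1/\varepsilon$ is an integer, and let $c=\lceil2/\gamma\rceil$.

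A *block* is a path in $R$ with between 1 and $3c$ links, where links of length zero are allowed. Let $\Lambda$ be the diameter of $R$ in the maximum norm. The *reach* of a face $f$ is
$$\rho_f=\min\{\Lambda,\ U/w_f\},$$
with $\rho_f=\Lambda$ if $w_f=0$.

**Lemma 5.** *An $s$–$t$ path $p$ with at most $k$ links and $\|p\|\le U$ can be cut into $m+1$ blocks with at most $k+m$ links in total, where $m\le\gamma k/2$. The cut points $s=x_0,x_1,\dots,x_{m+1}=t$ lie in faces $f_0=\{s\},f_1,\dots,f_{m+1}=\{t\}$ such that*
$$|x_{i+1}-x_i|\le\max\{\rho_{f_i},\rho_{f_{i+1}}\}.$$

*Proof.* If $p$ has fewer than $c$ links, take $m=0$. Otherwise, divide its links into $m\le k/c$ consecutive groups of $c$, adding the remainder to the last group. Cut group $i$ at a point $x_i$ of least weight, and let $f_i$ be the face with $x_i\in f_i^\circ$. Each cut adds one link, and each piece has at most $3c$ links.

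For $1\le i<m$, the piece from $x_i$ to $x_{i+1}$ lies in groups $i$ and $i+1$. All its points have weight at least $\min\{w_{f_i},w_{f_{i+1}}\}$, and its weighted length is at most $U$. This gives the inequality. For the first and last pieces it holds because vertices have reach $\Lambda$. ∎

**Charges.** Put $\mu=\varepsilon U/(4kn)$ and $Q=4kn/\varepsilon+2kn$. The *charge* of a block is
$$\sum_{\text{links }l}\ \sum_{\text{faces }f}\big\lceil w_f\cdot\operatorname{length}(l\cap f^\circ)/\mu\big\rceil ,$$
where length is Euclidean. The blocks of Lemma 5 have total charge at most $U/\mu+2kn=Q$. Conversely, blocks of total charge at most $Q$ have total weighted length at most $\mu Q=(1+\varepsilon/2)U$.

**Block types.** Set
$$K=k+1,\qquad\lambda=(25K)^d,\qquad\eta=\varepsilon/(8dk\lambda),$$
and let $G_f=\eta\rho_f\mathbb Z^d\cap B(0,\rho_f)$. A *type* is a tuple $(f,f',u,u',j,q)$, where $f,f'$ are faces, $u\in G_f$, $u'\in G_{f'}$, $1\le j\le3c$ and $0\le q\le Q$.

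The set of this type consists of the points $z$ for which some block with $j$ links and charge $q$ runs from a point $x\in f$ to a point $x'\in f'$ with
$$|x-z-u|\le\eta\rho_f,\qquad|x'-z-u'|\le\eta\rho_{f'}. \tag{2}$$
Thus the single point $z$ locates each end of the block to the accuracy needed at that end.

These sets can be computed in $(nk/\varepsilon)^{O(1/\gamma)}$ time. Indeed, comparing one term $w_f\cdot\operatorname{length}(l\cap f^\circ)$ with $i\mu$ is a semialgebraic condition of constant size in $U$ and the endpoints of $l$. These comparisons, for $0\le i\le Q$, determine whether the charge equals $q$. By (F1), the condition that $l$ stays in $R$ has polynomial size and bounded degree. We list the sign vectors of all polynomials involved and keep those that satisfy the definition. We then eliminate the $O(c)$ coordinates of the block by (F2).

**Lemma 6.** *Given $U>0$, in $(nk/\varepsilon)^{O(1/\gamma)}$ time one can either find an $s$–$t$ path with at most $(1+\gamma)k$ links and weighted length at most $(1+\varepsilon)U$, or correctly report that $\mathrm{OPT}_k>U$.*

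*Proof.* We build a chain system. An ordinary node consists of a type and two counters, and carries the set of its type. The counters record the links and the charge used up to and including this block. They are at most $(1+\gamma)k$ and $Q$, respectively.

An arc leads from a node of type $(f,f',u,u',j,q)$ to one of type $(f',f'',u_2,u_2',j_2,q_2)$ when the link counter increases by $j_2+1$ and the charge counter by $q_2$. Its shift is $u'-u_2$ and its tolerance is $2\eta\rho_{f'}$.

A start node with set $\{s\}$ has an arc to every node with first face $\{s\}$ whose counters equal its own $j$ and $q$. Every node with second face $\{t\}$ has an arc to an end node with set $\{t\}$. These arcs have shift 0 and tolerance $\Lambda$.

The link counter is at most $2k$, and it increases by at least 2 between ordinary nodes. So the graph is acyclic, and a route has at most $k$ ordinary nodes and at most $K$ arcs. We may take $M=1/\eta$.

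Suppose that $\mathrm{OPT}_k\le U$, and cut an optimal path as in Lemma 5. For each block, let $z$ be the endpoint whose face has the smaller reach. The offset for that end is 0. By Lemma 5, the other end is within its own reach of $z$, so rounding gives an offset satisfying (2).

Consecutive blocks share an endpoint, so (2) shows that these points $z$ form a 1-chain. Its final counters are at most $k+2m\le(1+\gamma)k$ and $Q$. Hence, if Theorem 1 reports that there is no 1-chain, then $\mathrm{OPT}_k>U$.

Otherwise, we obtain a $\lambda$-chain. Use (F2) to find a block for each of its ordinary nodes. The end of one block and the beginning of the next lie in a common face $f'$, at distance at most $(2\lambda+2)\eta\rho_{f'}$. Join them by a link. It stays in $f'$ by convexity, and its weighted length is at most
$$4d\lambda\eta\,\rho_{f'}w_{f'}\le\varepsilon U/(2k).$$
There are fewer than $k$ such links, and the link counter includes them. The total weighted length is at most $(1+\varepsilon/2)U+\varepsilon U/2$. ∎

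Binary search on $U$ would bring back a dependence on the numbers in the input. We instead run the test for all $U$ at once.

**Lemma 7.** *In $(nk/\varepsilon)^{O(1/\gamma)}$ time one can divide $(0,\infty)$, apart from finitely many points, into open intervals, each marked as accepted or rejected. For $U$ in a rejected interval, $\mathrm{OPT}_k>U$. For any given $U$ in an accepted interval, a path as in Lemma 6 can be found in the same time.*

*Proof.* Carry $U$ as an additional free variable, and place it first in every CAD. Over an interval of the $U$-axis that is a cell of such a CAD, the fibers are CADs with the same list of cells.

First cut the axis at the values $w_f\Lambda$. Each reach is then an affine function of $U$ on each interval. The type sets are computed by (F2), with $U$ and $z$ free.

The construction of the $d$ reduced systems and of the final finite graph has a bounded number of phases. Each phase applies (F1) to polynomially many formulas, or makes polynomially many discrete decisions that do not depend on one another. The decisions are:

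- comparing tolerances and rounding shifts;
- testing whether a set is empty or contains a given cell;
- testing, in the last system, whether two points are joined by a step.

Each decision is a first-order condition on $U$ in boundedly many variables. By (F1), we can cut the current interval into polynomially many intervals on which all decisions of the phase, and all its lists of cells, are constant. Shifts and tolerances remain affine in $U$, and the graph searches depend only on these decisions. We continue separately on each open interval.

As the number of phases is bounded, the total work remains polynomial in the size of the first system. An interval is accepted if its last system has a 1-chain. For a given $U$ in it, we substitute $U$ and recover the path as before. ∎

**Theorem 2.** *Fix $d$, and let $\varepsilon,\gamma\in(0,1]$. If $\mathrm{OPT}_k$ is finite, one can compute an $s$–$t$ path with at most $(1+\gamma)k$ links and weighted length at most $(1+\varepsilon)\mathrm{OPT}_k$, using $(nk/\varepsilon)^{O(1/\gamma)}$ operations on a real RAM with root extraction.*

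*For fixed $\gamma$ and rational input, such a path, with algebraic coordinates, can be computed on a Turing machine in time polynomial in the input length, $k$ and $1/\varepsilon$.*

*Proof.* We use Lemmas 6 and 7 with $\gamma/3$ and $\varepsilon/3$. Let $k_1=\lfloor(1+\gamma/3)k\rfloor$.

First apply Lemma 6 to the subcomplex of faces of weight 0, with link bound $k_1$ and $U=1$. If it returns a path, that path has weighted length 0 and at most $(1+\gamma/3)^2k\le(1+\gamma)k$ links, and we are done. Otherwise $\mathrm{OPT}_{k_1}>0$ in $R$, since a finite optimum is attained and a path of weighted length 0 lies in this subcomplex.

Now apply Lemma 7 to $R$ and $k$. Let $U^*$ be the left end of the leftmost accepted interval. No interval containing a value $U\ge\mathrm{OPT}_k$ is rejected, so $U^*\le\mathrm{OPT}_k$. Every accepted $U$ satisfies $(1+\varepsilon/3)U\ge\mathrm{OPT}_{k_1}$, so $U^*>0$.

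Choose $U\le(1+\varepsilon/3)U^*$ in that interval. The resulting path has weighted length at most $(1+\varepsilon/3)^2\,\mathrm{OPT}_k\le(1+\varepsilon)\mathrm{OPT}_k$.

For fixed $\gamma$, all degrees are bounded. With rational input, the ends of the intervals are algebraic numbers of polynomial bit length, so $U$ can be chosen rational of polynomial length. The bit bound follows from (F1), (F2) and Theorem 1. ∎

The constant in the exponent grows rapidly with $d$, and we have not tried to optimize it.

## 4 The Need for Extra Links: A Subset Sum Reduction

A thin expensive wall is cheap to cross at a right angle and costly to cross at a grazing angle. We use this to make a planar path carry a number, namely the order of magnitude of its distance from a staircase. Every turn preserves the number, and every link adds to it an amount chosen from a list.

In the *selection problem*, we are given sets $A_1,\dots,A_q$ of positive integers, with $N$ elements in total, and a positive target $\tau$. We ask whether $a_1+\dots+a_q=\tau$ for some choice of $a_i\in A_i$. We may assume that the sets are nonempty and that no element exceeds $\tau$. Put $P=q+1$ and $A_P=\{-\tau\}$.

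Given an integer $m\ge1$ and a gap $g\ge1$, set
$$k=mP+2,\quad\theta=\frac1{30gk},\quad\sigma=\frac{\theta}{1000},\quad H=\Big(\frac{20}{\theta}\Big)^{P},\quad h=\frac{\sigma H^{-2\tau}}{30}.$$

**The staircase.** Let $s=o_0,o_1,\dots,o_k=t$ be the vertices of a staircase of unit segments $e_i=o_{i-1}o_i$. Their directions $d_i$ are alternately east and south.

At an inner corner $o_i$, we give the point $o_i+xd_i-yd_{i+1}$ the local coordinates $(x,y)$. Then $e_i$ lies on the negative $x$-axis, and $e_{i+1}$ lies on the negative $y$-axis.

The corners $o_1,o_{1+P},\dots,o_{1+mP}$ are *pinned*. Between them lie $m$ *periods*. In each period, assign the sets $A_1,\dots,A_P$ to the segments in order.

**The walls.** A *wall* is the set of points within distance $h$, in the maximum norm, of a segment called its *spine*. There are two kinds.

*Corner walls.* At each inner corner $o_i$, take the two spines
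$$y=\theta x+b_i\quad(|x|\le\tfrac14),\qquad x=\theta y+b_i\quad(|y|\le\tfrac14),$$
where $b_i=\sigma/2$ if $o_i$ is pinned, and $b_i=0$ otherwise.

*Axis walls.* The point $o_{i-1}+\xi d_i$ of $e_i$ has *odds* $(1-\xi)/\xi$. If $e_i$ has been assigned a set $A$, then for each $a\in A$ remove from $e_i$ the *opening* of points with odds in $(H^{-a}/2,\ 2H^{-a})$. The remaining components of $e_i$ are spines.

Points with odds $\omega$ and $2\omega$ are at distance
$$\frac{\omega}{(1+\omega)(1+2\omega)}\ge\frac{\min\{\omega,1/\omega\}}6 .$$
Hence the point with odds $H^{-a}$ is at least $H^{-\tau}/12$ from the ends of its opening. Likewise, every axis spine has length at least $H^{-\tau}/12$, those at the ends of $e_i$ having length at least $H^{-\tau}/3$.

The *corridor* is the set of points within $2\sigma$ of the staircase. The part of the corridor outside the walls has weight 1. The rest of a large bounding box is *heavy* and has weight $1/h$. Each edge takes the smaller adjacent weight.

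The triangulated subdivision has size bounded by a polynomial in $m$ and $N$ alone. Given $g$, repeated squaring builds it with a number of arithmetic operations polynomial in $m$, $N$ and $\log\tau$.

We need one calculation. Let $p_{i-1}$ and $p_i$ have positive local coordinates $(x_{i-1},y_{i-1})$ and $(x_i,y_i)$ at $o_{i-1}$ and $o_i$. They lie on opposite sides of the line of $e_i$, at distances $x_{i-1}$ and $y_i$. Their positions along that line are $-y_{i-1}$ and $1+x_i$. So the segment $p_{i-1}p_i$ crosses the line at the position $\xi$ given by
$$\xi=\frac{x_{i-1}}{x_{i-1}+y_i}\Big[1+x_i-y_i\frac{y_{i-1}}{x_{i-1}}\Big],\qquad 1-\xi=\frac{y_i}{x_{i-1}+y_i}\Big[1+y_{i-1}-x_{i-1}\frac{x_i}{y_i}\Big]. \tag{3}$$

**Lemma 8.** *If the selection problem has a solution, then $\mathrm{OPT}_k\le14k$.*

*Proof.* Use the solution in every period, with $a_P=-\tau$. Turn once near each inner corner $o_i$, at the point with local coordinates $(\delta_i,\delta_i)$. Here $\delta_1=\sigma$, and $\delta_i=H^{-a}\delta_{i-1}$ if $a$ is the number chosen for $e_i$. Then $\sigma H^{-\tau}\le\delta_i\le\sigma$, with $\delta_i=\sigma$ at pinned corners. The path has $k$ links, stays in the corridor, and has Euclidean length at most $2k$.

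For $1<i<k$, both brackets in (3) equal 1, so link $i$ crosses $e_i$ at odds exactly $H^{-a}$. Its slope relative to $e_i$ is at least $\sigma H^{-\tau}$ in absolute value. Since
$$\sigma H^{-\tau}\big(H^{-\tau}/12-h\big)>h,$$
it misses the axis walls of $e_i$.

At the turn near $o_i$, the function $\varphi=y-\theta x-b_i$ is at least $\delta_i/3>2h$. It increases as we move backward along link $i$, whose slope is at most $2\sigma<\theta$ in absolute value. So the link misses the corner wall at $o_i$ that is nearly parallel to it. By symmetry, the same holds at $o_{i-1}$.

The other walls that link $i$ can meet lie in four strips nearly perpendicular to it. These hold one corner wall at each end, and the axis walls of $e_{i-1}$ and $e_{i+1}$. The link spends length at most $3h$ in each strip. The weighted length is therefore at most $2k+12k$. ∎

**Lemma 9.** *If some $s$–$t$ path has fewer than $k+m/2$ links and weighted length less than $15gk$, then the selection problem has a solution.*

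*Proof.* The heavy part of the path has length less than $15gkh=h/(2\theta)\le\sigma$. So the path stays in the $3\sigma$-neighborhood $\mathcal N$ of the staircase.

*Locating the turns.* Let *gate* $i$ be the cross-section of $\mathcal N$ at the midpoint of $e_i$. We claim that a segment in $\mathcal N$ starting on gate $i$ stays within $20\sigma$ of $e_i$. This is clear if it advances at most $1/4$ along $e_i$. Otherwise its slope is at most $24\sigma$ in absolute value. It then cannot pass more than $3\sigma$ beyond an end of $e_i$ without leaving $\mathcal N$, and the claim follows.

The path first reaches the gates in order. For $1\le i<k$, let *stretch* $i$ be the part after its first visit to gate $i$, up to and including its first visit to gate $i+1$. By the claim, every stretch has a turn in its interior. So fewer than $m/2$ stretches have more than one turn.

Associate stretch $i$ with the corner $o_i$, which belongs to at most two periods. Then some period has exactly one turn $p_i$ in the stretch of each of its $P+1$ corners. We work in this period. Consecutive turns $p_i$ are joined by links. Each $p_i$ is joined by segments to gates $i$ and $i+1$, so its local coordinates satisfy $|x_i|,|y_i|\le20\sigma$.

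*Turns preserve the scale.* The segment from gate $i$ to $p_i$ has slope at most $50\sigma\le\theta/2$ in absolute value. As we move backward along it, $\varphi=y-\theta x-b_i$ increases at a rate between $\theta/2$ and $2\theta$ per unit of $x$. At $x=-1/4$ it exceeds $h$.

If $\varphi(p_i)\le0$, the part of the segment with $0<\varphi<h$ lies inside a corner wall and has length at least $h/(2\theta)$. This is impossible. With the symmetric argument for the outgoing segment, we obtain
$$y_i>\theta x_i+b_i,\qquad x_i>\theta y_i+b_i .$$
Hence $x_i,y_i>0$ and $\theta<x_i/y_i<1/\theta$. At the two pinned corners, also $\sigma/2<x_i\le20\sigma$.

*Links choose numbers.* Both brackets in (3) now lie in $[0.97,1.03]$. So the link $p_{i-1}p_i$ crosses $e_i$, at a point whose odds are within a factor $1.1$ of $y_i/x_{i-1}$.

Suppose this point lies on an axis spine. The spine has length at least $2h/\theta$. The link runs alongside all of $e_i$, with slope at most $\theta$ in absolute value. It therefore spends length at least $h/\theta$ inside the wall, which is impossible.

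So the link passes through an opening, say that of $a$, and $y_i/x_{i-1}$ is within a factor 3 of $H^{-a}$. It follows that $x_i/x_{i-1}$ is within a factor $3/\theta$ of $H^{-a}$.

Multiply these estimates over the period. The values of $x_i$ at its two ends differ by a factor of at most 40. The sum $\Sigma$ of the $P$ chosen numbers thus satisfies
$$H^{|\Sigma|}\le40\,(3/\theta)^P<H,$$
where we used $P\ge2$. Since $\Sigma$ is an integer, it is 0. ∎

**Theorem 3.** *Consider a real RAM algorithm that, on planar subdivisions whose triangles have two distinct positive weights, returns an $s$–$t$ path of weighted length at most $2^{2^n}\mathrm{OPT}_k$.*

*(a) Suppose that it uses at most $k+k^{1-\delta}$ links, for some fixed $\delta\in(0,1)$, and takes time polynomial in $n$ and $k$. Then Subset Sum can be solved on the same machine in time polynomial in its bit length.*

*(b) Suppose that, given $\gamma$, it uses at most $(1+\gamma)k$ links and takes time $F(\gamma)\,(nk)^{o(1/\gamma)}$ for some function $F$. Then, for every $\delta>0$, 3-SAT with $\nu$ variables can be solved on the same machine in time $O(2^{\delta\nu})$.*

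*Proof.* Let $n_0$ be the polynomial bound on the size of the subdivision, which does not depend on $g$. Compute $g=2\cdot2^{2^{n_0}}$ by repeated squaring.

Suppose that the algorithm returns fewer than $k+m/2$ links. By Lemmas 8 and 9, its path has weighted length at most $7gk$ if the selection problem is solvable, and at least $15gk$ otherwise. Measuring the path in the maximum norm estimates its weighted length within a factor $\sqrt2$. This distinguishes the two cases.

For (a), take a Subset Sum instance with positive numbers $z_1,\dots,z_q$ and target $z$. Put $A_i=\{1,1+z_i\}$ and $\tau=z+q$. Choose $m$ polynomial in $q$ with $m^\delta>4P$. Since $k\le2mP$, we have $k^{1-\delta}<m/2$, as required.

For (b), take $m=1$, so that $k=q+3$, and take $\gamma=1/(k+1)$. The algorithm returns at most $k$ links. After shifting the numbers to make them positive, we can thus solve $q$-SUM on $N$ integers of $O(q\log N)$ bits in time $F'(q)N^{o(q)}$, for some function $F'$. The reduction of Pătraşcu and Williams [15] turns such an algorithm into the stated algorithm for 3-SAT. ∎

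The reduction uses no root extraction, so Theorem 3 holds for the real RAM with or without it. For a machine with only the four operations, comparisons and rational constants, the conclusion of (a) is equivalent to $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$ [2]. Here PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. Whether this inclusion holds is open, and assuming that it fails is stronger than assuming $\mathrm P\ne\mathrm{NP}$. See [5] for conditional evidence that PosSLP is hard.
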